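# A Nonparametric Characterization of Consumer Choice with Multivariate Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given sales data on a collection of assortments, Ruan, Li, Murthy and Natarajan showed that consistency with the marginal distribution model (MDM) amounts to the existence of a ranking of the assortments, and can be checked in polynomial time. MDM prescribes only univariate marginals, so it cannot express that similar products have positively dependent utilities. This paper extends their theorem to multivariate marginals: the products are partitioned into blocks, with arbitrary dependence inside each block. For every partition and every assortment collection, we characterize the representable choice probabilities by a ranking of the assortments together with network flows that are monotone in this ranking. The MDM theorem and the flow characterization of the random utility model are the two extreme cases. For blocks of size at most $b$, consistency can be decided in time $2^{O(b)}$ times a polynomial, under a condition that is vacuous for MDM and holds whenever there is an outside option. The order of the exponent is optimal under the exponential time hypothesis. For blocks of size two we obtain explicit inequalities, and show that without the condition the problem is NP-complete.

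## 1. Introduction

A choice model connects the sales observed on some assortments to the sales on all others. To use it without parametric assumptions, one must know which data it can represent and be able to check this quickly. The random utility model (RUM) allows any dependence among the utilities, but checking consistency with it is intractable (Jagabathula and Rusmevichientong 2019).

The marginal distribution model (MDM) of Natarajan et al. (2009) fixes the distribution of each utility and selects the dependence that maximizes expected consumer utility. Ruan et al. (2022) proved that it has an exact and tractable characterization. They also report a limitation in their Section 7.2: the fit deteriorates when utilities are strongly positively correlated. It is therefore natural to ask how much prescribed dependence their theorem can accommodate.

### 1.1. The choice model and the research questions

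Let $\mathcal N$ be a set of $n$ products and $\mathcal S$ a collection of $m$ nonempty assortments. The data $p=(p_{i,S})$ give a probability vector on each $S\in\mathcal S$. Theorem 1 of Ruan et al. (2022) states that MDM represents $p$ if and only if some $\lambda:\mathcal S\to\mathbb R$ satisfies, for all $i\in S\cap T$,

$$\lambda(S)>\lambda(T)\ \text{ if } p_{i,S}<p_{i,T},\qquad \lambda(S)=\lambda(T)\ \text{ if } p_{i,S}=p_{i,T}\ne0. \tag{1}$$

This excludes a familiar substitution pattern. Consider the shares

$$(0.4,\,0.3,\,0.3)\text{ on } \{0,1,3\},\qquad (0.5,\,0.25,\,0.25)\text{ on } \{0,1,2\}. \tag{2}$$

Product 2 is a close substitute for product 1. Offering it in place of product 3 hurts product 1 and helps the outside option 0, so (1) fails.

We let the modeler prescribe the joint distribution within each block of a partition $\mathcal B$ of $\mathcal N$, and optimize only the dependence across blocks. We call this the *block MDM*. Singleton blocks give MDM, and a single block gives RUM. Which data does the block MDM represent, and when can this be decided efficiently?

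### 1.2. Contributions

Throughout, $b$ is the largest block size.

**An exact characterization and its tractability.** Theorem 1 characterizes the block MDM for every $\mathcal B$ and $\mathcal S$. It also gives a test with running time $2^{O(b)}$ times a polynomial for data that we call *anchored*. All data are anchored when $b=1$, so the theorem contains both the characterization and the polynomial-time test of Ruan et al. (2022). Data with an outside option are anchored for every $b$. For them, tractability extends from $b=1$ to $b=O(\log n)$, and so does sharp revenue prediction (Corollary 1).

**Explicit conditions for pairs.** For $b\le2$, Theorem 2 eliminates all auxiliary variables other than the ranking. The resulting model contains MDM and can represent (2).

**The limits of tractability.** Theorem 3 shows that the exponential dependence on $b$ is unavoidable. For $b=2$ without anchoring, it also locates a transition from polynomial time to NP-completeness.

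Section 2 reviews related work and defines the model. Section 3 gives the characterization. Sections 4–6 treat prediction, lower bounds and purchases of several products, and Sections 7–8 conclude. Theorem 1 is proved in the text and the other results in the electronic companion (EC).

## 2. Related literature and a description of the block MDM

### 2.1. On existing characterizations

For RUM with all assortments observed, Falmagne (1978) proved that the inequalities of Block and Marschak (1960) are sufficient. Fiorini (2004) interpreted them as describing a flow on the lattice of subsets. Turansick (2025) and Chang et al. (2026) use this network to test RUM on incomplete data. We use one copy of Fiorini's network per block. Our flows may stop at intermediate nodes, and they vary with the assortment.

For separable perturbed utility, Fudenberg et al. (2015) give acyclicity conditions. The working-paper version of their article includes a menu acyclicity condition closely related to (1). Ruan et al. (2025) extend the MDM characterization to separable concave objectives over binary polytopes. None of these separable models prescribes dependence among products.

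Bounds on expected optimal values under nonoverlapping multivariate marginals are studied by Doan and Natarajan (2012). There the marginals are given. We study the inverse problem of deciding whether suitable marginals exist.

### 2.2. The block MDM

Each block $B\in\mathcal B$ has a distribution $\mu_B$ for its utilities $(u_i:i\in B)$, with the deterministic parts absorbed into $u_i$. Let $F_i$ be the distribution function of $u_i$, and let $\Theta$ be the set of joint distributions with the marginals $\mu_B$. The choice probabilities on $S$ are those of a utility maximizer under a solution of

$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[\max_{i\in S}u_i\Big]. \tag{3}$$

**Assumption 1.** (i) Each $u_i$ is integrable and absolutely continuous, and ties within a block have probability zero. (ii) Each $F_i$ is strictly increasing on $\{t:0<F_i(t)<1\}$.

For singleton blocks this is the assumption of Ruan et al. (2022). Let $\mathcal P_{\mathcal B}(\mathcal S)$ be the set of data representable under Assumption 1. Data representable under part (i) alone are *weakly representable*.

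We call $S\cap B$ the *trace* of $S$ on $B$. For $i\in S\cap B$, put

$$q_{i,S}(t)=\mu_B\Big(u_i>t,\ u_i=\max_{j\in S\cap B}u_j\Big).$$

The next lemma applies the maximal dependence argument of Lai and Robbins (1976) to the block maxima. Its proof is in EC.1.

**Lemma 1.** *Under Assumption 1(i), the equation*

$$\sum_{i\in S}q_{i,S}(t)=1 \tag{4}$$

*has a solution $t_S\in[-\infty,\infty)$, and the supremum in (3) is attained. For every solution $t_S$ and every maximizer in (3), the choice probabilities are $p_{i,S}=q_{i,S}(t_S)$.*

## 3. An exact characterization for the block MDM and its implications

### 3.1. A tractable characterization

Fix a block $B$. Its *subset network* has a node for each $X\subseteq B$, and an arc $(X,i)$ from $X$ to $X\cup\{i\}$ for each $i\in B\setminus X$. For a vector $y$ indexed by the arcs, the excess at $X$ is

$$e_X(y)=\mathbb 1\{X=\emptyset\}+\sum_{i\in X}y(X\setminus\{i\},i)-\sum_{i\in B\setminus X}y(X,i).$$

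We call $y$ a *preflow* if $y\ge0$ and all excesses are nonnegative. Thus one unit starts at $\emptyset$ and may stop anywhere. For $i\in A\subseteq B$, define

$$Q_{i,A}(y)=\sum_{X\subseteq B\setminus A}y(X,i),\qquad G_i(y)=Q_{i,\{i\}}(y).$$

The excesses sum to one, and their sum over the sets meeting $A$ is $\sum_{j\in A}Q_{j,A}(y)$. Hence every preflow satisfies

$$Q_{i,A}(y)\le G_i(y)\le\sum_{j\in A}Q_{j,A}(y)\le1. \tag{5}$$

Let $\mathcal S_B$ be the set of assortments meeting $B$, which we may assume is nonempty. A product $i\in B$ is *alone* in $S$ if $S\cap B=\{i\}$. Products that are alone in both $S$ and $T$ give the relations

$$\lambda(S)>\lambda(T)\ \text{ if } p_{i,S}<p_{i,T},\qquad \lambda(S)=\lambda(T)\ \text{ if } 0<p_{i,S}=p_{i,T}<1. \tag{6}$$

The data are *anchored* if every block with $|B|\ge2$ has two properties:

- The relations (6), closed under transitivity, compare any two distinct members of $\mathcal S_B$.
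- For every $S\in\mathcal S_B$, we have $\sum_{i\in S\cap B}p_{i,S}<1$.

Running times below refer to rational data.

**Theorem 1 (A tractable characterization with multivariate marginals).** *For any $\mathcal B$ and $\mathcal S$, we have $p\in\mathcal P_{\mathcal B}(\mathcal S)$ if and only if there are a function $\lambda:\mathcal S\to\mathbb R$ and preflows $y^B_S$ such that, for all $B\in\mathcal B$ and $S,T\in\mathcal S_B$,*

$$
\begin{aligned}
&\text{(C1)}\quad Q_{i,S\cap B}(y^B_S)=p_{i,S} &&\text{for } i\in S\cap B,\\
&\text{(C2)}\quad y^B_S\le y^B_T &&\text{if } \lambda(S)\ge\lambda(T),\\
&\text{(C3)}\quad \lambda(S)=\lambda(T) &&\text{if } 0<G_i(y^B_S)=G_i(y^B_T)<1\text{ for some } i\in B.
\end{aligned}
$$

*Weak representability is characterized by (C1)–(C2). For anchored data, membership in $\mathcal P_{\mathcal B}(\mathcal S)$ can be decided with polynomially many linear programs, each with $O(b2^bm)$ variables and constraints. The running time is $2^{O(b)}$ times a polynomial in the input size.*

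For a singleton block, a preflow is a number in $[0,1]$. Condition (C1) sets it to $p_{i,S}$, and (C2)–(C3) become (6). This recovers (1). The extra equalities in (1) when $p_{i,S}=p_{i,T}=1$ can be arranged by raising, for each $i$, all such assortments to their largest value of $\lambda$. For the single block $\mathcal N$, one may take $\lambda$ constant, which recovers Fiorini's description of RUM.

Anchoring holds in three common situations.

- **Singleton blocks.** The condition is vacuous.
- **An outside option.** By this we mean a product that forms its own block and has a share in $(0,1)$ in every assortment. It compares any two assortments directly.
- **Random assortments.** Suppose that each product enters each assortment independently with probability $1/2$, and that offered products have positive shares. A block $B$ gives two assortments the same singleton trace with probability $|B|4^{-|B|}$. An assortment lies inside one block with probability at most $n2^{b-n}$. Anchoring therefore fails with probability at most $m^2e^{-n/4^b}+mn2^{b-n}$.

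*Proof of Theorem 1. Necessity.* For a block distribution $\mu$ and $t\in[-\infty,\infty)$, define

$$y^\mu_t(X,i)=\mu\big(u_i>t,\ \{j\in B:u_j>u_i\}=X\big). \tag{7}$$

For a realization without ties, the arcs whose events occur form a path from $\emptyset$ to $\{j:u_j>t\}$. Thus $y^\mu_t$ is an average of preflows, and hence a preflow. It is nonincreasing in $t$, and

$$Q_{i,S\cap B}(y^\mu_t)=q_{i,S}(t),\qquad G_i(y^\mu_t)=1-F_i(t).$$

Take $y^B_S=y^{\mu_B}_{t_S}$ and $\lambda(S)=\arctan t_S$. Lemma 1 gives (C1), monotonicity gives (C2), and Assumption 1(ii) gives (C3).

*Sufficiency.* Fix $B$, and let $t_1>\dots>t_L$ be the values of $\lambda$ on $\mathcal S_B$. By (C2), all assortments at level $t_k$ have the same preflow $y_k$, and $y_1\le\dots\le y_L$. We construct $\mu$ with $y^\mu_{t_k}=y_k$ for every $k$.

(a) Put $y_0=0$. Obtain $y_{L+1}\ge y_L$ by sending the excess of $y_L$ at each node along any path to the node $B$.

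(b) Form a time-expanded network, in the sense of Ford and Fulkerson (1962), from $L+1$ copies of the subset network. Copy $k$ carries $y_k-y_{k-1}$. For $k\le L$, an arc from node $X$ of copy $k$ to node $X$ of copy $k+1$ carries $e_X(y_k)$. The net inflow of $y_k-y_{k-1}$ at $X$ is $e_X(y_k)-e_X(y_{k-1})$. We therefore have a nonnegative unit flow from $\emptyset$ in the first copy to $B$ in the last. The network is acyclic, so this flow decomposes into a probability distribution on paths.

(c) Put $t_0=t_1+1$, $t_{L+1}=t_L-1$ and $J_k=(t_k,t_{k-1})$. A path adds the products in some order $i_1,\dots,i_{|B|}$, adding product $i$ in copy $\kappa(i)$. Draw a path, and then draw $u$ uniformly from

$$\{u:\ u_{i_1}>\dots>u_{i_{|B|}},\ \ u_i\in J_{\kappa(i)}\text{ for all } i\}.$$

This set is open and bounded. It is nonempty because $\kappa$ is nondecreasing along the path.

The resulting $\mu$ satisfies Assumption 1(i). At $t=t_k$, the event in (7) occurs exactly when the path uses $(X,i)$ in one of the first $k$ copies. Hence $y^\mu_{t_k}=y_k$. Carry out this construction for every block. By (C1), $\lambda(S)$ solves (4), and Lemma 1 shows that the model generates $p$.

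For Assumption 1(ii), write $y=(y_1,\dots,y_L)$ and define

$$w_{i,k}(y)=G_i(y_k)-G_i(y_{k-1}),\qquad K_i(y)=\{k\in\{1,\dots,L+1\}:w_{i,k}(y)>0\}.$$

Here $G_i(y_0)=0$ and $G_i(y_{L+1})=1$, so $w_{i,k}(y)=\mu(u_i\in J_k)$. Condition (C3) says precisely that each $K_i(y)$ is an interval of integers. Given a path, $u_i$ has positive density throughout $J_{\kappa(i)}$. Thus (C3) implies Assumption 1(ii).

*The test.* Let $p$ be anchored. Find a solution $\lambda$ of (6) by contracting the equalities and sorting topologically, and reject if there is none. This settles the singleton blocks. For a larger block $B$, all solutions of (6) order $\mathcal S_B$ identically. It therefore suffices to test each such block with this one $\lambda$.

The preflow constraints and (C1)–(C2) define a polytope $Y$ of sequences $y$, with $O(b2^bm)$ variables and constraints. Call $y$ *valid* if every $K_i(y)$ is an interval. This is not a linear condition. We handle it by locating one point $k_i$ of each interval in advance.

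Suppose first that $p_{i,S}>0$ for some $S$, and define $k_i$ by $t_{k_i}=\lambda(S)$. By (5) and anchoring, $0<G_i(y_{k_i})<1$ on $Y$. So $K_i(y)$ has an element at most $k_i$ and an element greater than $k_i$. Every valid $y$ thus has $k_i\in K_i(y)$.

Suppose instead that $i$ is never chosen. Given a valid $y$, construct $\mu$ as above. Shift $u_i$ by a constant so that it lies below $t_L$ and below all other utilities in the block. In an observed trace, $i$ was almost surely never both the best product and above the threshold. The shift therefore preserves (C1). It also preserves Assumption 1, so (7) gives a new valid point, with $G_i(y_L)=0$. We may thus add this equation to $Y$ for every such $i$, and put $k_i=L+1$.

Now repeat the following step. If $Y$ is empty, reject. Otherwise maximize each $w_{i,k}$ over $Y$, and let $\bar y$ be the average of the maximizers. The $w_{i,k}$ are affine and nonnegative, so

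$$K_i(y)\subseteq K_i(\bar y)\qquad\text{for all } y\in Y\text{ and } i\in B. \tag{8}$$

If $\bar y$ is valid, the block passes. If not, there are $i$ and $k\notin K_i(\bar y)$ such that $K_i(\bar y)$ has elements on both sides of $k$. If $k\ge k_i$, add to $Y$ the equations $w_{i,l}=0$ for all $l>k$. If $k<k_i$, add them for all $l<k$.

No valid point is lost, since its set $K_i$ is an interval that contains $k_i$ and omits $k$. Each repetition decreases $\sum_i|K_i(\bar y)|$, so there are at most $|B|(L+1)$ repetitions. ∎

### 3.2. Explicit conditions and representational power for pairs

Let $b\le2$, and write $V\succeq W$ for $\lambda(V)\ge\lambda(W)$. For a block $\{i,j\}$, let $S,S'$ denote assortments with trace $\{i\}$, let $R,R'$ denote those with trace $\{j\}$, and let $T,T'$ denote those with trace $\{i,j\}$. A dummy assortment $O$, with zero shares and $\lambda(O)=+\infty$, may take any of these roles.

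**Theorem 2.** *For $b\le2$, the data are weakly representable if and only if some $\lambda:\mathcal S\to\mathbb R$ satisfies*

$$\text{(D1)}\quad p_{k,V}\le p_{k,W}\quad\text{if } V\succeq W\text{ and } k\in V\cap B=W\cap B\text{ for a block } B,$$

*and, for every two-product block under both labelings,*

$$
\begin{aligned}
&\text{(D2)}\quad p_{i,T'}-p_{i,T}\le(p_{i,S'}-p_{i,S})^+ &&\text{if } S\succeq T,\ T'\succeq S',\\
&\text{(D3)}\quad p_{i,S}\le p_{i,T}+p_{j,T} &&\text{if } S\succeq T,\\
&\text{(D4)}\quad p_{i,S}-p_{i,T}\le p_{j,T'}+(p_{j,R'}-p_{j,R})^+ &&\text{if } S\succeq T,\ S\succeq R',\ R\succeq T'.
\end{aligned}
$$

Thus a proposed ranking, if it fails, is refuted by at most five assortments. Pairing products also loses none of the representational power of MDM.

**Proposition 1.** *If $b\le2$, then $\mathcal P_{\mathcal B}(\mathcal S)$ contains all data represented by MDM. The inclusion can be strict: the partition whose only pair is $\{1,2\}$ represents (2).*

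These results are proved in EC.2 and EC.3.

## 4. Prediction for new assortments and selection of the partition

Following the robust approach of Ruan et al. (2022), we bound the revenue of an unseen assortment over all models that agree with the data. When $b=2$, the partition itself can also be found from the data. The proof is in EC.4.

**Corollary 1.** *Suppose that the data have an outside option.*

*a) Let $p\in\mathcal P_{\mathcal B}(\mathcal S)$, and suppose that every product is chosen in some assortment. For $A\notin\mathcal S$ and revenues $r_i$, the infimum and supremum of $\sum_{i\in A}r_ix_i$ subject to $(p,x)\in\mathcal P_{\mathcal B}(\mathcal S\cup\{A\})$ can be computed in time $2^{O(b)}$ times a polynomial.*

*b) In polynomial time, one can find a partition of the other products into singletons and pairs that represents $p$, or show that none exists.*

## 5. Limits of tractability

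A *chain* is a sequence of assortments in which any two consecutive members $V,W$ have the same trace on some block, with $p_{k,V}<p_{k,W}$ for some $k$ in that trace. By (C1)–(C2), $\lambda$ strictly decreases along a chain.

**Theorem 3.**

*a) If $b\le2$ and $\mathcal S$ is given as a disjoint union of two chains, weak representability can be decided in polynomial time.*

*b) For $b=2$ and three chains, both weak representability and membership in $\mathcal P_{\mathcal B}(\mathcal S)$ are NP-complete. This holds even if assortments have at most eleven products and all shares are positive multiples of $1/100$.*

*c) Under the exponential time hypothesis, membership cannot be decided in time $2^{o(b)}$ times a polynomial, even with an outside option.*

*d) For each $b\ge3$, there are a partition and $O(b^2)$ assortments with the following property. The representable data with outside share $1/3$ form a polytope that is not an affine image of any polyhedron with fewer than $1.5^b-1$ facets.*

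By part b), anchoring cannot be dropped from Theorem 1 unless P = NP. Part d) needs no complexity assumption. The proof is in EC.5.

## 6. An extension to purchases of several products

The characterization also covers combinatorial choice when each block is a group of substitutes. An observation $s$ now consists of an assortment $S_s$ and a nonempty set $\mathcal X_s$ of binary vectors indexed by the blocks meeting $S_s$. We assume that no coordinate is constant on $\mathcal X_s$.

The consumer selects $x\in\mathcal X_s$ and one offered product from each block with $x_B=1$, so as to maximize total utility. As in (3), the joint distribution maximizes the expected optimal utility. Let $p_{i,s}$ be the probability that $i$ is bought.

**Theorem 4.** *These data are representable under Assumption 1 if and only if there are numbers $\lambda_B(s)$ and preflows $y^B_s$ such that:*

- *conditions (C1)–(C3) hold in each block $B$, with $\lambda_B$ in place of $\lambda$;*
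- *for each $s$, the vector of block shares $\big(\sum_{i\in S_s\cap B}p_{i,s}\big)_B$ maximizes $\sum_B\lambda_B(s)x_B$ over $\operatorname{conv}\mathcal X_s$.*

Singleton blocks give the separable setting studied by Ruan et al. (2025). The proof is in EC.6.

## 7. Limitations

The blocks must be disjoint, and the dependence across blocks remains extremal. For large blocks the model need not contain MDM, since RUM does not (Ruan et al. 2022, Theorem 3). We treat the choice probabilities as exact, and make no claim about sampling error or empirical fit.

## 8. Conclusions

The ranking characterization of MDM extends to arbitrary nonoverlapping multivariate marginals once choice probabilities are lifted to preflows. When the data reveal the ranking, as they do with an outside option, testing remains polynomial for blocks of logarithmic size. When they do not, bivariate marginals already make the problem NP-complete.

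# E-companion

## EC.1. Proof of Lemma 1

For blocks meeting $S$, let $M_B=\max_{i\in S\cap B}u_i$. The left side of (4) is $\sum_B\mathbb P(M_B>t)$, which is continuous and tends to zero as $t\to\infty$.

If $S$ meets only one block, then $t=-\infty$ solves (4), and every $\theta\in\Theta$ is optimal and gives $p_{i,S}=q_{i,S}(-\infty)$. Any other solution gives the same values, because each $q_{i,S}$ is monotone.

Otherwise, solutions exist and are finite. Fix one, $t$. For every realization,

$$\max_BM_B\le t+\sum_B(M_B-t)^+.$$

The expectation of the right side does not depend on $\theta$. Outside a null set, equality holds exactly when a single $M_B$ exceeds $t$.

Select one block at random, choosing $B$ with probability $\mathbb P(M_B>t)$. Draw its utilities from $\mu_B$ conditioned on $M_B>t$. Draw every other block meeting $S$ conditioned on its maximum being at most $t$, and draw the remaining blocks independently. This distribution belongs to $\Theta$ and attains the bound.

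Consequently, under every maximizer exactly one block maximum exceeds $t$ almost surely. Product $i$ is then chosen exactly on the event defining $q_{i,S}(t)$. ∎

## EC.2. Proof of Theorem 2

For singleton blocks, (D1) is (C2). For a pair, write $h_i(V)=y_V(\emptyset,i)$ and $\ell_i(V)=y_V(\{j\},i)$, and symmetrically for $j$. Set all four to zero at $O$. The preflow constraints and (C1)–(C2) say that these are nonnegative, nonincreasing functions of $\lambda(V)$ satisfying, under both labelings,

$$h_i+h_j\le1,\qquad \ell_i\le h_j,\qquad h_i(T)=p_{i,T},\qquad h_i(S)+\ell_i(S)=p_{i,S}.$$

We show that for a given $\lambda$, such functions exist exactly when (D1)–(D4) hold.

*Necessity.* Condition (D1) is immediate. We always have $h_i(S')-h_i(S)\le(p_{i,S'}-p_{i,S})^+$. If $S\succeq S'$, this follows from the monotonicity of $\ell_i$, and otherwise the left side is nonpositive. Hence

$$h_i(V)\le p_{i,T}+(p_{i,S'}-p_{i,S})^+\qquad\text{if } S\succeq T,\ V\succeq S'. \tag{9}$$

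Taking $V=T'$ gives (D2). If $S\succeq T$, then $p_{i,S}\le h_i(S)+h_j(S)\le p_{i,T}+h_j(S)$. Bounding $h_j(S)$ by $p_{j,T}$ gives (D3). Bounding it by (9) for $j$ gives (D4).

*Sufficiency.* Let $U_i(V)$ be the least of the following numbers:

- the constant $1$;
- the shares $p_{i,T}$ with $V\succeq T$;
- the right sides of (9), over all triples $(T,S,S')$ allowed there.

Define $U_j$ symmetrically. These functions are nonnegative, nonincreasing in $\lambda(V)$, and zero at $O$. We establish three properties.

(I) *We have $U_i(T)=p_{i,T}$.* This follows from (D1) and (D2).

(II) *If $S_1\succeq S_2$ have trace $\{i\}$ or are the dummy, then $U_i(S_2)-U_i(S_1)\le\Delta:=p_{i,S_2}-p_{i,S_1}$.* By (D1), $\Delta\ge0$, which settles the case $U_i(S_1)=1$. If $U_i(S_1)=p_{i,T}$ with $S_1\succeq T$, bound $U_i(S_2)$ using the triple $(T,S_1,S_2)$. If $U_i(S_1)$ is attained by a triple $(T,S,S')$, use $(T,S,S_2)$ and note that $p_{i,S_2}\le p_{i,S'}+\Delta$, since $S_1\succeq S'$.

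(III) *We have $p_{i,S}\le U_i(S)+U_j(S)$.* We may assume $U_i(S)<1$. We first find $S^*$ and $T$ with

$$S^*\succeq S,\qquad S^*\succeq T,\qquad p_{i,S}-U_i(S)\le p_{i,S^*}-p_{i,T}.$$

If $U_i(S)=p_{i,T}$ with $S\succeq T$, take $S^*=S$. If $U_i(S)$ is attained by $(T,S_0,S')$, then $p_{i,S'}\ge p_{i,S}$, so $p_{i,S}-U_i(S)\le\min(p_{i,S},p_{i,S_0})-p_{i,T}$. In that case take $S^*$ to be the higher ranked of $S$ and $S_0$.

Next, $p_{i,S^*}-p_{i,T}$ is at most every term defining $U_j(S^*)$. This is clear for the constant $1$, and it is (D4) for a triple. For a term $p_{j,T'}$, apply (D3) to the higher ranked of $T$ and $T'$, and then use (D1). Since $U_j(S^*)\le U_j(S)$, property (III) follows.

Now list the levels in decreasing order of $\lambda$. Put $(h_i,h_j)=(U_i,U_j)$ as long as $U_i+U_j\le1$. If the sum exceeds one, take the first such level and the segment joining the values of $(U_i,U_j)$ there and at the preceding level. From that level on, fix $(h_i,h_j)$ at the point of this segment with sum one.

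Then $h_i+h_j=\min(1,U_i+U_j)$, and the increments of $h_i$ lie between zero and those of $U_i$. Hence (I)–(III) hold for $h$. Finally, put

$$\ell_i(V)=\max\{p_{i,S}-h_i(S):S\succeq V\}.$$

This function is monotone, and it is nonnegative because $S=O$ is allowed. Property (II) gives $h_i(S)+\ell_i(S)=p_{i,S}$, and (III) gives $\ell_i\le h_j$. ∎

## EC.3. Proof of Proposition 1

Take an MDM with thresholds $t_S$. For each pair, let $u_i=F_i^{-1}(\xi)$ and $u_j=F_j^{-1}(1-\xi)$, with $\xi$ uniform on $(0,1)$. The difference $u_i-u_j$ is strictly increasing in $\xi$, so Assumption 1 holds.

If $i,j\in S$, then (4) for the MDM gives $1-F_j(t_S)\le F_i(t_S)$. The events $u_i>t_S$ and $u_j>t_S$ are therefore disjoint. Thus $q_{k,S}(t_S)=1-F_k(t_S)$ for all $k\in S$, and Lemma 1 gives the same choice probabilities.

For (2), rank $\{0,1,3\}$ above $\{0,1,2\}$. On these assortments take $(h_1,\ell_1,h_2,\ell_2)$ equal to $(0.15,0.15,0.2,0)$ and $(0.25,0.2,0.25,0)$, respectively. Conditions (C1)–(C3) hold. ∎

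## EC.4. Proof of Corollary 1

The outside option determines the ranking of $\mathcal S$.

a) There are at most $2m+1$ positions for $\lambda(A)$. For each position, form one polytope $Y$ of preflows for all blocks, including singletons. Impose (C1) on $\mathcal S$, (C2) on $\mathcal S\cup\{A\}$, and $\sum_{i\in A}x_i=1$, where $x_i=Q_{i,A\cap B}(y^B_A)$ for $i\in A\cap B$.

Every product is chosen somewhere, and no block takes all the demand in an observed assortment. So every product has an index $k_i$ as in the proof of Theorem 1. The repeated step in that proof loses no valid point. It ends with $Y$ empty or with a valid $\bar y$ satisfying (8).

In the latter case, $(1-\varepsilon)y+\varepsilon\bar y$ is valid for every $y\in Y$ and $0<\varepsilon\le1$. The bounds for this position are therefore the minimum and maximum of a linear function over $Y$. Take the extreme values over all positions.

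b) With the ranking fixed, each singleton and each pair can be tested separately. We need a matching of passing pairs that covers every product that fails as a singleton. Weight each passing pair by the number of such products it contains, and compute a maximum weight matching. ∎

## EC.5. Proof of Theorem 3

**Part a).** Under (C2), tied assortments have equal preflows on every block they both meet. Ties can therefore be broken, and we may seek a strict ranking satisfying (D1)–(D4).

Introduce a Boolean variable for the order of each two assortments in different chains. Comparisons within a chain, or with $O$, are constants. Excluding a cycle on three assortments gives a clause with at most two nonconstant literals, because two of the three lie in one chain.

Each violated inequality in (D1)–(D3) also gives a clause with at most two literals. In (D4), either one of $S,T,R'$ is $O$, or two of them lie in one chain. The conjunction of $S\succeq T$ and $S\succeq R'$ then reduces to one literal or a constant. We obtain a 2-SAT instance with $O(nm^5)$ clauses, which is solvable in polynomial time.

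**Part b).** Both problems are in NP. Guess the weak order and, for the version with (C3), the intervals $K_i$. What remains is a system of weak and strict linear inequalities of polynomial size.

Tovey (1984) showed that 3-SAT is NP-complete when each variable occurs at most four times. Given such a formula, create an assortment $V_z$ for each literal $z$. Create three assortments $C_{c,1},C_{c,2},C_{c,3}$ for each clause $c$, with second indices taken modulo 3. Shares below are in units of $1/100$.

If $z$ is the $k$th literal of $c$, create a new block $\{i,j\}$, offered only as follows.

| Assortment | Share of $i$ | Share of $j$ |
|---|---|---|
| $S=V_{\bar z}$ | 5 | not offered |
| $T=V_z$ | 1 | 10 |
| $S'=C_{c,k}$ | 7 | not offered |
| $T'=C_{c,k+1}$ | 4 | 13 |

Form three lists, each ordered by variable index and then by clause index. The first consists of the assortments of the positive literals and the $C_{c,1}$. The second consists of those of the negative literals and the $C_{c,2}$. The third consists of the $C_{c,3}$.

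Give any two consecutive members of a list a new singleton product, with shares 1 and 2. This makes the lists chains. Give each assortment a private singleton product that takes the remaining share, which is at least $100-47$. Each assortment has at most $8+2+1$ products.

Suppose that the data are weakly representable. Since $4-1>7-5$, condition (D2) forces

$$\lambda(V_z)>\lambda(V_{\bar z})\quad\text{or}\quad\lambda(C_{c,k})>\lambda(C_{c,k+1}).$$

The second alternative cannot hold for all three $k$. Declaring $z$ true when $\lambda(V_z)>\lambda(V_{\bar z})$, and resolving ties arbitrarily, therefore satisfies every clause.

Conversely, take a satisfying assignment. In decreasing order of $\lambda$, list the variable pairs by index, with the true literal first in each. Then list the clause triples by index. In a clause whose $k$th literal is true, use the order $C_{c,k+1},C_{c,k+2},C_{c,k}$.

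This ranking respects the chains, so the singleton blocks satisfy (6). Each two-product block sees one of the three orders below. Set $\ell_j=0$ and choose $(h_i,\ell_i,h_j)$ as shown.

| Order | First | Second | Third | Fourth |
|---|---|---|---|---|
| $T,S,T',S'$ | (1,0,10) | (4,1,11) | (4,2,13) | (4,3,14) |
| $T,S,S',T'$ | (1,0,10) | (4,1,11) | (4,3,12) | (4,4,13) |
| $S,T,S',T'$ | (1,4,9) | (1,5,10) | (1,6,11) | (4,6,13) |

Each row is a nondecreasing sequence of preflows that matches the data. Both $G_i=h_i+\ell_i$ and $G_j=h_j$ strictly increase along it. Thus (C1)–(C3) hold, and $p\in\mathcal P_{\mathcal B}(\mathcal S)$.

**A construction for parts c) and d).** Take one block $B$ of size $b$. For selected $A\subseteq B$, offer $S_A=\{0,d_A\}\cup A$. Here $0$ is an outside option with share $1/3$, and $d_A$ is a private singleton product.

By Assumption 1(ii), all thresholds in a representation equal one number $t$. With $Z=\{i\in B:u_i>t\}$, the total share of $A$ in $S_A$ is

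$$g(A)=\mathbb P(Z\cap A\ne\emptyset).$$

Conversely, every random set $Z$ with $\mathbb P(Z\neq\emptyset)\le1/3$ arises in this way with $t=0$. Given $Z$, draw the utilities independently, uniform on $(0,1)$ inside $Z$ and on $(-1,0)$ outside it. Give $0$ and each $d_A$ a mixture of these two distributions with the required mass above zero. Assumption 1 holds.

**Part c).** We adapt the coloring reduction for probabilistic satisfiability of Georgakopoulos et al. (1988). For a graph with vertex set $\mathcal V$, let $B=\mathcal V\times\{1,2,3\}$. Two products *conflict* if they give different colors to one vertex, or the same color to adjacent vertices.

Use all singletons and all conflicting pairs as sets $A$, with share $1/9$ for each of their products. Also use $A=B$, with share $1/(9|\mathcal V|)$ for each product.

In any representation, each product lies in $Z$ with probability $1/9$, conflicting products almost surely never lie in $Z$ together, and $\mathbb P(Z\ne\emptyset)=1/3$. Each vertex thus receives a color from $Z$ with probability $1/3$. Almost surely, every nonempty $Z$ is therefore a proper coloring of the whole graph.

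Conversely, fix a proper coloring. Let $Z$ be empty with probability $2/3$, and otherwise be this coloring with its colors permuted uniformly at random. The construction above gives the stated shares.

Under the exponential time hypothesis, 3-coloring has no $2^{o(|\mathcal V|)}$ algorithm (Impagliazzo et al. 2001). Since $b=3|\mathcal V|$, the claim follows.

**Part d).** Use all sets $A$ of size one or two, together with $B$. Since $\lambda$ is constant, (C3) is vacuous, and the representable data form a polytope by Theorem 1. Intersect it with the halfspace $g(B)\le1/3$, and apply the linear map

$$x_{ij}=g(\{i\})+g(\{j\})-g(\{i,j\})=\mathbb P(i,j\in Z),\qquad i,j\in B.$$

The image is $1/3$ times the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^b\}$. Any polyhedron having the correlation polytope as an affine image has at least $1.5^b$ facets (Kaibel and Weltge 2015). The halfspace adds at most one facet. ∎

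## EC.6. Proof of Theorem 4

Fix block distributions and an observation $s$. Let $M_B=\max_{i\in S_s\cap B}u_i$, $\sigma(t)=\max_{x\in\mathcal X_s}t^\top x$ and $\pi(t)=(\mathbb P(M_B>t_B))_B$. Call $t$ a *threshold vector* if $\pi(t)$ maximizes $t^\top x$ over $\operatorname{conv}\mathcal X_s$. This is the first-order condition for minimizing the convex function

$$\Phi(t)=\sigma(t)+\sum_B\mathbb E(M_B-t_B)^+.$$

The average $\bar x$ of $\mathcal X_s$ has all coordinates in $(0,1)$, and $\Phi(t)\ge\sum_B[\bar x_Bt_B+(\mathbb EM_B-t_B)^+]$. Thus $\Phi$ is coercive, and a threshold vector exists.

For any threshold vector $t$ and any $x\in\mathcal X_s$,

$$\sum_BM_Bx_B\le\sigma(t)+\sum_B(M_B-t_B)^+.$$

Outside a null set, equality forces $x_B=\mathbb 1\{M_B>t_B\}$ for all $B$.

Draw $\xi\in\mathcal X_s$ with mean $\pi(t)$, so that $t^\top\xi=\sigma(t)$ almost surely. Then draw each block conditioned on $\mathbb 1\{M_B>t_B\}=\xi_B$. This distribution has the right marginals and attains the bound. Consequently every maximizer gives $p_{i,s}=q_{i,S_s}(t_B)$ for $i\in S_s\cap B$.

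For necessity, take $(\lambda_B(s))_B$ to be a threshold vector and use the preflows (7). For sufficiency, apply steps (a)–(c) in the proof of Theorem 1 to each block, with the levels $\lambda_B(s)$. By (C3), the resulting distributions satisfy Assumption 1. By (C1) and the condition on block shares, $(\lambda_B(s))_B$ is a threshold vector for them. They therefore generate the data. ∎
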